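# WHAT LINEAR BOUNDS CAN CERTIFY AGAINST UNIVERSAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much robustness against universal perturbations (UPs) can be certified by bounding a network linearly around each sample and then optimizing over the shared perturbation. We show that such certificates measure robustness to a stronger attacker, who draws one random UP and applies to each sample a conditional expectation of it. If any number of linear inequalities per sample is allowed, this characterizes the best certificate for every network and batch, up to a factor 6 in the error and a logarithmic factor in the radius. We then prove a barrier that neither tighter bounds nor certified training can remove. Suppose the $d$ pixels are conditionally independent, with densities bounded below, and the classes differ in each pixel by at most $\lambda$ in Wasserstein distance. Then no network is certified noticeably better than a constant classifier beyond an $\ell_\infty$ radius of order $\sqrt{\lambda\log d}$. On an explicit task, the best sample-wise radius is $\tilde\Theta(d^{-1/2})$, the best radius from linear bounds is $\tilde\Theta(d^{-1/4})$, and piecewise linear bounds need $\exp(\tilde\Omega(\sqrt d))$ pieces to reach a constant radius. A new polynomial-time certificate reaches every radius below $1/4$ on the same task.

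## 1 INTRODUCTION

A universal perturbation is a single vector that changes the prediction of a classifier on many inputs at once (Moosavi-Dezfooli et al., 2017). Since the attacker cannot adapt to the input, a model may withstand UPs far larger than the sample-wise perturbations that defeat it. Zeng et al. (2023) turned this observation into a certification method. They compute linear lower bounds on the margins of each sample, and then solve a Mixed Integer Linear Program (MILP) in which all samples receive the same perturbation. Later work optimizes the bounds jointly (Banerjee & Singh, 2024) and trains networks for certification against UPs (Xu & Singh, 2024).

The certificates can still be far below the accuracy observed under attack. In Table 4 of Zeng et al. (2023), a model certified at 0.33% keeps more than 98% accuracy under all three attacks tried. Their analysis traces the approximation error to the procedure that generates the linear bounds, and suggests tightening it. This leads to the following question:

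*If the linear bounds and the network are both chosen optimally, how much robustness against UPs can be certified?*

For sample-wise perturbations, optimal linear bounds lose nothing, because the worst-case margin is itself a constant lower bound. We show that for UPs they can lose a factor polynomial in the dimension. Our contributions are as follows:

- We introduce *averaging attacks* and prove that they characterize certification by linear inequalities, for every network and batch (Theorem 1).
- We show that certificates with $L$ convex pieces per sample remain limited by Gaussian averaging attacks, with a loss of only $\sqrt{\log L}$ in the radius (Theorem 2).
- We derive a square-root barrier that holds for all networks on tasks with conditionally independent pixels (Theorem 3). It is tight up to a factor $\sqrt{\log d}$ (Corollary 1).
- We give a polynomial-time certificate for networks with one hidden layer that crosses the barrier. For additive classifiers on these tasks it is asymptotically exact (Theorem 4).

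## 2 Background and Related Work

**Certification against UPs** RACoon (Banerjee & Singh, 2024) strengthens the MILP of Zeng et al. (2023) with several linear bounds per sample, tuned across executions of the network. Our barrier covers both methods, on any network. RaVeN (Banerjee et al., 2024) adds constraints between hidden neurons of different executions. RABBit (Suresh et al., 2024) and Fukuda et al. (2026) develop branch-and-bound for relational properties. Our barrier does not in general cover hidden-layer coupling or joint branching on deep neurons. We know of no earlier limit on UP certification by linear bounds that holds for all networks.

**Limits of Convex Relaxations** Salman et al. (2019) identified a barrier for single-neuron relaxations, and Mao et al. (2024) extended it to multi-neuron relaxations. These results concern how a sample-wise bound is computed for a given network, and changing the network can circumvent them (Baader et al., 2020; Mao et al., 2024). Our results concern the form of the bound, and allow unlimited computation and any network.

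**Limits on Robustness** Bhagoji et al. (2019) and Pydi & Jog (2020) bound the sample-wise robustness of all classifiers by transporting the classes to a common law. We follow this plan with zero-mean transport, which Bołbotowski & Bouchitté (2024) studied in another context. Moosavi-Dezfooli et al. (2018) showed that curvature shared across inputs produces UPs. In our setting, curvature that is not shared defeats the certificate even though no effective UP exists. Our case study uses many weak features, in the spirit of Tsipras et al. (2019).

**Techniques** The duality in Theorem 1 is that of Bayesian persuasion (Dworczak & Martini, 2019; Dworczak & Kolotilin, 2024). Its removal of exceptional samples adapts the argument of Nikishin (1970). Theorem 2 uses Herbst's argument for the logarithmic Sobolev inequality, and Theorem 3 uses one-dimensional potentials as in Chacon & Walsh (1976).

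## 3 METHODOLOGY

### 3.1 Problem Formulation

Let $f:\mathbb R^d\to\mathbb R^K$ be a continuous classifier, let $(\mathbf x_i,y_i)_{i\le n}$ be a batch, and let $\Delta_\epsilon=[-\epsilon,\epsilon]^d$. The perturbations that fool sample $i$ form the closed set

$$B_i=\Big\{\delta\in\mathbb R^d:\ \min_{j\ne y_i}\big(f_{y_i}(\mathbf x_i+\delta)-f_j(\mathbf x_i+\delta)\big)\le0\Big\}.$$

Lower bounds on the margins enter the MILP only through the set on which they are all positive. We therefore work with these sets directly.

**Definition 1.** *A **certified region** for sample $i$ is a set $C_i\subseteq\Delta_\epsilon\setminus B_i$. It may depend on $f$ and on the whole batch. The **certified robust rate** of $C_1,\dots,C_n$ is*

$$\mathrm{CRR}=\min_{\delta\in\Delta_\epsilon}\frac1n\sum_{i=1}^n\mathbb 1(\delta\in C_i).\tag{1}$$

*We call $C_i$ an **$L$-cell region** if $C_i$ or $\Delta_\epsilon\setminus C_i$ is a disjoint union of at most $L$ convex sets.*

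With one linear bound per margin, $C_i$ is convex and Eq. (1) is the value of the MILP of Zeng et al. (2023). The definition also covers stronger verifiers:

- The minimum of any number of linear functions, such as one for each leaf of a search tree, gives $L=1$.
- The maximum of $q$ linear bounds per margin, as in RACoon, gives $L\le q^{K-1}$. To see this, partition $\Delta_\epsilon$ according to which bounds are largest.
- For $K=2$, any convex relaxation of a single execution, up to the exact convex hull of its graph, leaves a convex uncertified set. Hence $L=1$.
- Running one of these methods on each of $L'$ convex parts of $\Delta_\epsilon$, as with input or first-layer splits, multiplies $L$ by at most $L'$.

### 3.2 Convex Regions and Averaging Attacks

For laws on $\mathbb R^d$ with finite means, write $\nu\preceq\mu$ if $\int\psi\,d\nu\le\int\psi\,d\mu$ for every convex $\psi:\mathbb R^d\to\mathbb R$. Equivalently, $\nu$ is the law of a conditional expectation of some $\delta\sim\mu$ (Strassen, 1965). We use the same notation for random vectors.

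**Definition 2.** *An **averaging attack** of radius $\epsilon$ consists of laws $\mu,\nu_1,\dots,\nu_n$ on $\Delta_\epsilon$ with $\nu_i\preceq\mu$ for all $i$. Its error rate is $\frac1n\sum_i\nu_i(B_i)$.*

A UP is the case where $\mu$ is a point mass. For another example, draw $\delta$ uniformly from $\{\pm\epsilon\}^d$, keep a set of coordinates chosen from $(\mathbf x_i,y_i)$, and set the others to zero. The noise has mean zero, but it can be confined to the coordinates along which the margin of sample $i$ is concave.

Let $e_{\rm avg}(\epsilon)$ be the supremum of the error rates of averaging attacks. Let $e_{\rm cvx}(\epsilon)$ be the least value of $1-\mathrm{CRR}$ over convex certified regions.

**Theorem 1.** *For every continuous $f$, every batch and every $\epsilon>0$,*

$$e_{\rm cvx}(\epsilon)\ \le\ e_{\rm avg}(\epsilon)\ \le\ 6\,e_{\rm cvx}\big(10\ln(10d^2)\,\epsilon\big).\tag{2}$$

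*The first inequality can be achieved with regions defined by finitely many linear inequalities.*

The proof is in Appendix A.1. The second inequality says that a good certificate from linear bounds also rules out averaging attacks at a slightly smaller radius. Thus one successful averaging attack shows that no bound generation procedure can succeed. The first inequality says that averaging attacks are the only obstruction.

### 3.3 Extension to Piecewise Bounds

With enough cells, a certified region can approximate the complement of $B_i$ arbitrarily well. The next result limits how quickly this helps. It uses averaging attacks with Gaussian $\mu$, and loses no constant factor in the error.

**Theorem 2.** *Let $M\ge1$ be an integer and let $\sigma>0$ satisfy $32M\sigma^2\ln(2d)\le\epsilon^2$. Put $\omega=\sigma\sqrt J\,\zeta$, where $\zeta\sim N(0,I_d)$ and $J$ is independent and uniform on $\{M,\dots,2M-1\}$. Let $\delta_0\in\Delta_{\epsilon/2}$, and let $v_1,\dots,v_n\preceq N(0,\sigma^2I_d)$ be independent of $\omega$. Then all $L$-cell certified regions at radius $\epsilon$ satisfy*

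$$\mathrm{CRR}\le\frac1n\sum_{i=1}^n\mathbb P(\delta_0+\omega+v_i\notin B_i)+\frac{4+\ln L}{M}+\frac1{2d}.\tag{3}$$

The proof is in Appendix A.2. The vector $\delta_0+\omega$ is a random UP, whereas the law of $v_i$ may be tailored to sample $i$. The network may be very sensitive to $v_i$. The probability of an $L$-cell region, however, barely changes when $v_i$ is added, unless $\ln L$ is comparable to $M$.

## 4 A Square-Root Barrier for Every Network

So far the network was fixed. We now construct noise that makes the classes almost indistinguishable, which limits all networks at once.

Assume that, given $y=j$, the pixels $x_1,\dots,x_d\in[0,1]$ are independent with densities $p_{j,k}$. Assume also that, for some $\kappa,\lambda>0$,

$$p_{j,k}\ge\kappa\ \text{ on }[0,1],\qquad W_1(p_{j,k},p_{j',k})\le\lambda\qquad\text{for all }j,j',k.\tag{4}$$

Here $W_1$ is the Wasserstein distance, which equals the $L^1$ distance between distribution functions. Let $P_{\max}$ be the largest class probability, that is, the accuracy of the best constant classifier.

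**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume Eq. (4), and fix any continuous $f$, any $\epsilon\in(0,1]$ and any $\alpha\in(0,1)$. With probability at least $1-\alpha$ over an i.i.d. batch, all $L$-cell certified regions satisfy*

$$\mathrm{CRR}\le P_{\max}+\frac{C\lambda\ln(2d)\ln(2L)}{\kappa\,\epsilon^2}+\frac{K\lambda}{\epsilon}+\frac1{2d}+\sqrt{\frac{\ln(1/\alpha)}{2n}}.\tag{5}$$

The proof is in Appendix A.3. For fixed $K,\kappa$ and large $n,d$, any fixed advantage over the constant classifier requires

$$\epsilon=O\Big(\sqrt{\lambda\ln(2d)\ln(2L)}\Big).$$

To interpret $\lambda$, take two classes with identically distributed pixels at distance exactly $\lambda\gg d^{-1/2}$. Some 1-Lipschitz function of a pixel has class means that differ by $\lambda$. Thresholding its sum over the pixels gives a classifier that is sample-wise robust at radius $\lambda/3$. So linear bounds certify, up to logarithms, at most the square root of a radius that is already attainable sample-wise. The square root arises because zero-mean noise of size $\sqrt\lambda$, with a variance that depends on the pixel value, can imitate a displacement of size $\lambda$.

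## 5 Certification Beyond the Barrier

### 5.1 Sharing the Pre-Activation Shift

Consider labels $y=\pm1$ and the margin $y\,h(\mathbf x)$, where $h(\mathbf x)=\sum_k\tau_k(\mathbf w_k^\top\mathbf x)$ and each $\tau_k$ is continuous and piecewise linear. This includes every binary ReLU network with one hidden layer. A UP shifts the argument of $\tau_k$ by the same amount for all samples, and this amount is at most $R_k=\epsilon\|\mathbf w_k\|_1$ in absolute value. We use this by averaging over the batch before relaxing anything.

Fix a class $y$ with $n_y\ge1$ samples. Split the responses of unit $k$ into their mean and a residual:

$$\big(y\,\tau_k(\mathbf w_k^\top\mathbf x_i+t)\big)_{i:\,y_i=y}=\bar\tau_k(t)\mathbf 1+r_k(t),\qquad r_k(t)\perp\mathbf 1.$$

Define

$$\hat\Gamma_y=\sum_k\min_{|t|\le R_k}\bar\tau_k(t),\qquad G_y=\sum_k\int_{-R_k}^{R_k}r_k'(t)\,r_k'(t)^\top dt,$$

$$S_y=\Big\|\sum_kr_k(0)\Big\|_2+\Big(\|G_y\|_{\rm op}\sum_kR_k\Big)^{1/2}.$$

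Set $E_y=\min\{n_y,\,S_y^2/\hat\Gamma_y^2\}$ if $\hat\Gamma_y>0$, and $E_y=n_y$ otherwise. Computing $E_y$ requires one-dimensional operations on piecewise linear functions and one largest eigenvalue, so it takes polynomial time.

**Theorem 4.** *(i) No $\delta\in\Delta_\epsilon$ fools more than $E_y$ samples of class $y$.*

*(ii) Suppose the pixels lie in $[0,1]$ and are conditionally independent, $h(\mathbf x)=\sum_{k\le d}\tau_k(x_k)$ with each $\tau_k$ 1-Lipschitz, $\epsilon\le1$, and the batch contains $n_y\ge d$ independent samples of class $y$. Let*

$$\Gamma_y=\min_{\delta\in\Delta_\epsilon}\mathbb E[\,y\,h(\mathbf x+\delta)\mid y\,].$$

*If $\Gamma_y>0$, then $\mathbb E[E_y/n_y]\le Cd/\Gamma_y^2$ for an absolute constant $C$. If $\Gamma_y<0$, then some UP reduces the accuracy on class $y$ to at most $d/\Gamma_y^2$.*

The proof is in Appendix A.4. Outside the window $|\Gamma_y|=O(\sqrt d)$, either nearly the whole class is certified or nearly the whole class can actually be fooled.

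### 5.2 Case Study

Let $y$ be uniform on $\{\pm1\}$, and let the pixels be conditionally independent with density

$$1+y\,\tfrac{\pi^2\lambda}{2}\cos(2\pi u),\qquad u\in[0,1],\quad 0<\lambda\le\pi^{-2}.$$

The classes have equal brightness and slightly different contrast, and Eq. (4) holds with $\kappa=1/2$. Let $\tau$ be the 1-periodic function equal to $|u-\frac12|-\frac14$ on $[0,1]$, and put $h(\mathbf x)=\sum_k\tau(x_k)$. On $[-\frac12,\frac32]^d$ this is a ReLU network with $4d$ hidden neurons.

**Corollary 1.** *Let $\lambda^2d\to\infty$ and $n/d\to\infty$. The following hold, with limits taken in probability.*

*(a) No classifier has sample-wise robust accuracy above $1/2$ at radius $\lambda$.*

*(b) One linear bound per sample certifies $h$ with $\mathrm{CRR}\to1$ at radius $\sqrt\lambda/5$.*

*(c) If $\epsilon\le1$ and $\epsilon^2/(\lambda\ln(2d)\ln(2L))\to\infty$, then every network and all $L$-cell regions have $\mathrm{CRR}\le1/2+o(1)$.*

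*(d) Theorem 4 certifies accuracy $1-o(1)$ for $h$ at every fixed radius below $1/4$. At every fixed radius above $1/4$, some UP reduces the accuracy of $h$ to $o(1)$.*

The proof is in Appendix A.5. Table 1 summarizes the comparison.

Table 1: Radius at which 99% accuracy can be certified when $\lambda=(\ln d)/\sqrt d$.

| Method | Network | Radius |
|---|---|---|
| Exact sample-wise verification | best possible | $\tilde\Theta(d^{-1/2})$ |
| MILP with optimal linear bounds | best possible | $\tilde\Theta(d^{-1/4})$ |
| Optimal $L$-cell regions | best possible | $\tilde O\big(d^{-1/4}\sqrt{\ln 2L}\big)$ |
| Theorem 4 | $h$ | $1/4-o(1)$ |

### 5.3 Implications

**Implication for verifiers** In the setting of Table 1, matching Theorem 4 with piecewise bounds requires $\exp(\Omega(\sqrt d/\ln^2d))$ cells, whatever the network. Sharing nonlinear functions of $\delta$ across samples can therefore be exponentially more efficient than refining each sample's bound.

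**Implication for comparing defenses** At radius $1/5$, the network $h$ has accuracy $1-o(1)$ under every UP. Yet its best CRR from linear bounds is asymptotically no better than that of a constant classifier. A ranking of models by this CRR can thus miss large differences in their actual robustness to UPs.

## 6 Conclusion

We characterized UP certification by linear inequalities in terms of averaging attacks, proved a square-root barrier that holds for every network, and crossed it with a polynomial-time certificate. The results are theoretical, and we do not claim that they explain the gaps measured on any particular benchmark. We have not shown that the logarithmic factors or the dependence on $L$ are optimal. Extending Theorem 4 to deep networks remains open.

## REFERENCES

M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. In *ICLR*, 2020.

D. Banerjee and G. Singh. Relational DNN verification with cross executional bound refinement. In *ICML*, 2024.

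D. Banerjee, C. Xu, and G. Singh. Input-relational verification of deep neural networks. In *PLDI*, 2024.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. Preprint, 2024.

R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. In *Séminaire de Probabilités X*, 1976.

P. Dworczak and A. Kolotilin. The persuasion duality. *Theoretical Economics*, 2024.

P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 2019.

K. Fukuda, Z. Zhang, G. Zhang, and J. Zhao. Branch and bound for relational verification of neural networks. *arXiv:2608.13118*, 2026.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

Y. Mao, Y. Zhang, and M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. *arXiv:2410.06816*, 2024.

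S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, and P. Frossard. Universal adversarial perturbations. In *CVPR*, 2017.

S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, and S. Soatto. Robustness of classifiers to universal perturbations: A geometric perspective. In *ICLR*, 2018.

E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 1970.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. In *ICML*, 2020.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*, 2019.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

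T. Suresh, D. Banerjee, and G. Singh. Relational verification leaps forward with RABBit. In *NeurIPS*, 2024.

D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. In *ICLR*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Xu and G. Singh. Cross-input certified training for universal perturbations. *arXiv:2405.09176*, 2024.

Y. Zeng, Z. Shi, M. Jin, F. Kang, L. Lyu, C.-J. Hsieh, and R. Jia. Towards robustness certification against universal perturbations. In *ICLR*, 2023.

## A PROOFS

### A.1 Proof of Theorem 1

Write $\Delta=\Delta_\epsilon$ and $\|u\|=\|u\|_\infty/\epsilon$. We first show that, after a few samples are removed, the number of uncertified samples grows at most linearly with the size of the perturbation.

**Lemma 1.** *Let $C_1,\dots,C_n$ be convex, and suppose that each $\delta\in\Delta$ lies outside at most $N$ of them, where $N\ge1$. Then there is $E\subseteq[n]$ with $|E|\le4N$ such that*

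$$\#\{i\notin E:\ u\notin C_i\}\le5N\|u\|\qquad\text{for all }u\in\Delta.\tag{6}$$

*Proof.* Start with $E=\emptyset$. While some $u_j\in\Delta$ violates Eq. (6), add the nonempty set $T_j=\{i\notin E:u_j\notin C_i\}$ to $E$. This process terminates. We show by induction that $|E|\le4N$ after every step.

Each step adds at most $N$ indices, so the induction hypothesis gives $|E|\le5N$ after the current step. The sets $T_j$ are disjoint and $|T_j|>5N\|u_j\|$, so $\sum_j\|u_j\|\le1$. Hence $\delta=\sum_js_ju_j$ lies in $\Delta$, where the $s_j$ are independent uniform signs.

Let $i\in T_j$. Given $s_j=1$, the law of $\delta$ is symmetric about $u_j$. Since $u_j\notin C_i$, the convex set $C_i$ cannot contain both $\delta$ and $2u_j-\delta$. Thus $\mathbb P(\delta\notin C_i)\ge1/4$. Summing over $i\in E$ gives $|E|/4\le N$. □

*Proof of Theorem 1.* **First inequality.** Let $\mathcal K$ be the convex cone of maxima of finitely many affine functions. For laws $\mu,\nu_1,\dots,\nu_n$ on $\Delta$ and $\psi_1,\dots,\psi_n\in\mathcal K$, consider

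$$\sum_i\Big(\nu_i(B_i)+\int\psi_i\,d\mu-\int\psi_i\,d\nu_i\Big).$$

The laws range over a weakly compact convex set. The expression is affine in them, and it is upper semicontinuous because each $B_i$ is closed. It is also affine and continuous in $(\psi_i)$ for the uniform norm on $\Delta$. By the minimax theorem (Sion, 1958), the supremum over laws and the infimum over $(\psi_i)$ can be exchanged.

Every convex function on $\mathbb R^d$ is a uniform limit on $\Delta$ of members of $\mathcal K$. So the infimum over $(\psi_i)$ equals $\sum_i\nu_i(B_i)$ if all $\nu_i\preceq\mu$, and equals $-\infty$ otherwise. Therefore

$$n\,e_{\rm avg}(\epsilon)=\inf_{\psi_i\in\mathcal K}\Big[\max_\Delta\sum_i\psi_i+\sum_i\max_\Delta(\mathbb 1_{B_i}-\psi_i)\Big].$$

Adding a constant to $\psi_i$ does not change the bracket. We may thus assume $\max_\Delta(\mathbb 1_{B_i}-\psi_i)=0$, which gives $\psi_i\ge\mathbb 1_{B_i}\ge0$ on $\Delta$.

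Then $C_i=\{\delta\in\Delta:\psi_i(\delta)<1\}$ is a certified region defined by finitely many linear inequalities. Each $\delta\in\Delta$ lies outside at most $\sum_i\psi_i(\delta)$ of these regions. The CRR takes finitely many values, so a choice of $(\psi_i)$ close enough to the infimum gives $1-\mathrm{CRR}\le e_{\rm avg}(\epsilon)$.

**Second inequality.** Put $\theta=1/(10\ln(10d^2))$. We prove the equivalent statement $e_{\rm avg}(\theta\epsilon)\le6e_{\rm cvx}(\epsilon)$. Take optimal convex regions at radius $\epsilon$ and let $N=n\,e_{\rm cvx}(\epsilon)$. If $N=0$, no $B_i$ meets $\Delta$ and the claim holds.

Otherwise, remove the set $E$ of Lemma 1. Also remove every $i$ for which $C_i$ misses one of the $2d$ points $\pm\epsilon\mathbf e_k/(10d)$. By Eq. (6), this removes at most $N$ further indices. Let $I$ be the set of remaining indices, so that $n-|I|\le5N$.

For $i\in I$, convexity gives $C_i\supseteq\Delta/(10d^2)$. The gauge $g_i(\delta)=\inf\{t>0:\delta/t\in C_i\}$ is therefore finite and convex. It is at most $10d^2$ on $\Delta$ and at least 1 outside $C_i$. If $g_i(\delta)>t$, then $\delta/t\notin C_i$. Hence Eq. (6) gives, for $\delta\in\Delta$,

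$$\sum_{i\in I}(g_i(\delta)-1)_+\le\int_1^{10d^2}\frac{5N}{t}\,dt=\frac{N}{2\theta}.$$

Set $\psi_i=(2g_i-1)_+$ for $i\in I$, and $\psi_i=1$ otherwise. Each $\psi_i$ is convex and at least $\mathbb 1_{B_i}$. Since $2\theta\le1$, we have $\psi_i(\theta\delta)\le2\theta(g_i(\delta)-1)_+$ for $i\in I$. Thus $\sum_i\psi_i\le6N$ on $\Delta_{\theta\epsilon}$. Every averaging attack of radius $\theta\epsilon$ then satisfies

$$\sum_i\nu_i(B_i)\le\sum_i\int\psi_i\,d\nu_i\le\int\sum_i\psi_i\,d\mu\le6N.\qquad\square$$

### A.2 Proof of Theorem 2

We use two published facts. Convolutions of log-concave functions are log-concave (Prékopa, 1973). For $\zeta\sim N(0,I_d)$ and smooth $F=F(\zeta)$ for which the expectations are finite, the logarithmic Sobolev inequality (Gross, 1975) states

$$\mathbb E[Fe^F]-\mathbb E[e^F]\ln\mathbb E[e^F]\le\tfrac12\,\mathbb E\big[\|\nabla F\|_2^2\,e^F\big].\tag{7}$$

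**Lemma 2.** *Let $A$ be convex, let $s\ge\sigma>0$, and put $\beta=\sigma^2/s^2$. Let $v\preceq N(0,\sigma^2I_d)$ be independent of $\zeta$. Then*

$$\mathbb P\big(\sqrt{s^2+\sigma^2}\,\zeta\in A\big)^{1+\beta}\ \le\ \mathbb P(s\zeta+v\in A)\ \le\ \mathbb P(s\zeta\in A)^{1-\beta}.$$

*Proof.* If $A$ has Lebesgue measure zero, all three probabilities vanish. Otherwise, $W(u)=-\ln\mathbb P(u+s\zeta\in A)$ is smooth, nonnegative and convex. Differentiation gives $\nabla W(u)=-m/s$, where $m=\mathbb E[\zeta\mid u+s\zeta\in A]$. By Jensen's inequality,

$$e^{\|m\|_2^2}\le\mathbb E\big[e^{\langle m,\zeta\rangle}\mid u+s\zeta\in A\big]\le e^{\|m\|_2^2/2+W(u)}.$$

Therefore

$$\|\nabla W\|_2^2\le2W/s^2.\tag{8}$$

In particular $W$ grows at most quadratically, so the expectations below are finite.

For the upper bound, use the tangent plane of $W$ at 0, then the convex order, then Eq. (8):

$$\mathbb Ee^{-W(v)}\le e^{-W(0)}\,\mathbb Ee^{-\langle\nabla W(0),v\rangle}\le e^{-W(0)+\sigma^2\|\nabla W(0)\|_2^2/2}\le e^{-(1-\beta)W(0)}.$$

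For the lower bound, let $\Lambda(t)=\ln\mathbb Ee^{-tW(\sigma\zeta)}$ for $t>0$. Apply Eq. (7) to $F=-tW(\sigma\zeta)$ and use Eq. (8). This gives

$$t\Lambda'(t)-\Lambda(t)\le-\beta t^2\Lambda'(t),$$

which says that $(1+\beta t)\Lambda(t)/t$ is nonincreasing. Its limit at $t=0$ is $-\mathbb EW(\sigma\zeta)$. By Jensen's inequality and the convexity of $W$,

$$\mathbb Ee^{-W(v)}\ge e^{-\mathbb EW(v)}\ge e^{-\mathbb EW(\sigma\zeta)}\ge e^{(1+\beta)\Lambda(1)}.$$

Finally, $e^{\Lambda(1)}=\mathbb P(\sqrt{s^2+\sigma^2}\,\zeta\in A)$. □

**Lemma 3.** *Let $U$ be a disjoint union of at most $L$ convex sets. Let $\omega$ be as in Theorem 2, and let $v\preceq N(0,\sigma^2I_d)$ be independent of it. Then*

$$|\mathbb P(\omega+v\in U)-\mathbb P(\omega\in U)|\le(2+\ln L)/M.$$

*Proof.* We may assume $M\ge2$. Suppose that nonnegative numbers satisfy $b_l\le a_l^{1-\beta}$ for $l\le L$, with $0<\beta<1$, and that their sums $a$ and $b$ are at most 1. Hölder's inequality gives $b\le L^\beta a^{1-\beta}$. Hence

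$$b-\beta\ln L\le bL^{-\beta}\le a^{1-\beta}\le a+\beta.\tag{9}$$

Put $u_j=\mathbb P(\sigma\sqrt j\,\zeta\in U)$ and $u_j'=\mathbb P(\sigma\sqrt j\,\zeta+v\in U)$, with $v$ independent of $\zeta$. Apply Lemma 2 to each piece of $U$, with $s=\sigma\sqrt j$ and $\beta=1/j\le1/M$. Since $1/(1+\beta)\ge1-\beta$, Eq. (9) applies to both of its inequalities. It yields

$$u_{j+1}-\frac{1+\ln L}{M}\le u_j'\le u_j+\frac{1+\ln L}{M}.$$

Now average over $M\le j<2M$. The averages of $u_j$ and $u_{j+1}$ differ by at most $1/M$. □

*Proof of Theorem 2.* Given $J$, each coordinate of $\omega$ is Gaussian with variance at most $\epsilon^2/(16\ln(2d))$. A union bound gives $\mathbb P(\|\omega\|_\infty>\epsilon/2)\le2d\,(2d)^{-2}=1/(2d)$. So $\delta_0+\omega\in\Delta_\epsilon$ except with that probability, and Eq. (1) implies

$$\mathrm{CRR}\le\frac1n\sum_i\mathbb P(\delta_0+\omega\in C_i)+\frac1{2d}.$$

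If $C_i$ is a disjoint union of at most $L$ convex sets, apply Lemma 3 to $C_i-\delta_0$. Otherwise, apply it to the convex set $\Delta_\epsilon-\delta_0$ and to $(\Delta_\epsilon\setminus C_i)-\delta_0$, and subtract. In both cases,

$$\mathbb P(\delta_0+\omega\in C_i)\le\mathbb P(\delta_0+\omega+v_i\in C_i)+\frac{4+\ln L}{M}.$$

Since $C_i\cap B_i=\emptyset$, Eq. (3) follows. □

### A.3 Proof of Theorem 3

We first treat a single pixel.

**Lemma 4.** *Let $X_1,\dots,X_K$ take values in $[0,1]$, with densities at least $\kappa$ and pairwise $W_1$ distances at most $\lambda\le\kappa/9$. Put $c_j=\mathbb EX_j-\mathbb EX_1$. There are random variables $V_j$ with $\mathbb E[V_j\mid X_j]=0$ and $|V_j|\le12\sqrt{\lambda/\kappa}$ such that the law of $X_j-c_j+V_j$ does not depend on $j$.*

*Proof.* Any two of the means differ by at most $\lambda$. So the variables $Y_j=X_j-c_j$ have equal means, lie in $[-\lambda,1+\lambda]$, and have density at least $\kappa$ on $[\lambda,1-\lambda]$. Their pairwise $W_1$ distances are at most $2\lambda$.

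Since $3\sqrt{\lambda/\kappa}\le1$, there is an integer $Q\ge1$ such that

$$\ell=(1+2\lambda)/Q\in\big[3\sqrt{\lambda/\kappa},\ 6\sqrt{\lambda/\kappa}\big].$$

Note that $\ell\ge4\lambda$. For $t\in\mathbb Z$, let $z_t=-\lambda+t\ell$ and $\Phi_j(t)=\mathbb E(Y_j-z_t)_+$. Write $D^2\Phi(t)=\Phi(t-1)-2\Phi(t)+\Phi(t+1)$.

First, round $Y_j$ at random to one of its two neighboring grid points, preserving its conditional mean. The mass at $z_t$ becomes

$$q_j(t)=\mathbb E\big(1-|Y_j-z_t|/\ell\big)_+=D^2\Phi_j(t)/\ell.$$

For $0<t<Q$, the interval $[z_t-\ell/2,\,z_t+\ell/2]$ lies in $[\lambda,1-\lambda]$. Hence $q_j(t)\ge3\kappa\ell/4$.

Next, let $\Phi^*=\max_j\Phi_j$ and $H_j=\Phi^*-\Phi_j$. The $W_1$ bound gives $0\le H_j\le2\lambda$. We have $H_j(t)=0$ for $t\le0$ because the means agree, and for $t\ge Q$ because all $\Phi_j$ vanish there. From each $z_t$ with $0<t<Q$, move to each of its two neighbors with probability

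$$\frac{H_j(t)}{\ell\,q_j(t)}\le\frac{8\lambda}{3\kappa\ell^2}<\frac12,$$

and otherwise stay. The final mass at $z_t$ is $q_j(t)+D^2H_j(t)/\ell=D^2\Phi^*(t)/\ell$, which does not depend on $j$. Both steps have conditional mean zero, and the total displacement $V_j$ is at most $2\ell$ in absolute value. □

*Proof of Theorem 3.* Put $\sigma^2=72\pi\lambda/\kappa$ and $M=\lfloor\epsilon^2/(32\sigma^2\ln(2d))\rfloor$. If $M=0$, Eq. (5) is trivial for large $C$. So assume $M\ge1$, which also implies $\lambda\le\kappa/9$.

**The sample-wise noise.** Given $(\mathbf x,y)$, draw the coordinates of $v$ independently using Lemma 4. A zero-mean variable bounded by $b$ is dominated in convex order by a uniform sign times $b$. The latter is the conditional expectation of $N(0,\pi b^2/2)$ given its sign. Replacing the independent coordinates one at a time shows that $v\preceq N(0,\sigma^2I_d)$ given $(\mathbf x,y)$.

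By Lemma 4 and the conditional independence of the pixels, $\mathbf x+v=\mathbf w+\mathbf c_y$. Here $\mathbf w$ is independent of $y$, and the $\mathbf c_j$ are fixed vectors with $\|\mathbf c_j\|_\infty\le\lambda$.

**The universal shift.** Let $\delta_0=\sum_jt_j\mathbf c_j$, where the $t_j$ are independent and uniform on $[-T,T]$, with $T=\epsilon/(2K\lambda)$. Then $\delta_0\in\Delta_{\epsilon/2}$. The laws of $\delta_0+\mathbf c_j$ and $\delta_0$ are within $1/(2T)=K\lambda/\epsilon$ in total variation. Since $\mathbf w+\delta_0+\omega$ is independent of $y$, the accuracy of $f$ on $\mathbf x+v+\delta_0+\omega$ is at most $P_{\max}+K\lambda/\epsilon$.

**Conclusion.** Condition on the batch, apply Theorem 2, and average over $\delta_0$. The $i$-th probability in Eq. (3) becomes a fixed function of $(\mathbf x_i,y_i)$, which does not depend on the certified regions. These $n$ terms are i.i.d., lie in $[0,1]$, and have mean at most $P_{\max}+K\lambda/\epsilon$. Hoeffding's inequality and the bound $1/M\le64\sigma^2\ln(2d)/\epsilon^2$ give Eq. (5). □

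### A.4 Proof of Theorem 4

*Proof.* (i) Let $t_k=\mathbf w_k^\top\delta$, so that $|t_k|\le R_k$. For any unit vector $e$, the Cauchy–Schwarz inequality gives

$$\Big\langle e,\sum_k\big(r_k(t_k)-r_k(0)\big)\Big\rangle=\sum_k\int_0^{t_k}\langle e,r_k'(t)\rangle\,dt\le\Big(\sum_kR_k\Big)^{1/2}\big(e^\top G_ye\big)^{1/2}.$$

Hence $\|\sum_kr_k(t_k)\|_2\le S_y$. The margin of a sample equals $\sum_k\bar\tau_k(t_k)$, which is at least $\hat\Gamma_y$, plus its entry in $\sum_kr_k(t_k)$. For a fooled sample this entry is at most $-\hat\Gamma_y$. If $\hat\Gamma_y>0$, there are at most $S_y^2/\hat\Gamma_y^2$ such entries.

(ii) Each $\tau_k(x_k+t)$ ranges over an interval of length at most 1. So for fixed $\delta$, the margin has conditional variance at most $d/4$. Chebyshev's inequality at a minimizing $\delta$ proves the claim for $\Gamma_y<0$.

Now let $\Gamma_y>0$, and let $\hat p_k$ and $p_k$ be the empirical and true laws of pixel $k$ in class $y$. The minimum defining $\Gamma_y$ splits over the coordinates, and each $\tau_k$ is 1-Lipschitz. Thus

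$$|\hat\Gamma_y-\Gamma_y|\le\sum_kW_1(\hat p_k,p_k).$$

The empirical distribution function has variance at most $1/(4n_y)$ at each point, so $\mathbb E\,W_1(\hat p_k,p_k)^2\le1/(4n_y)$. It follows that $\mathbb E(\hat\Gamma_y-\Gamma_y)^2\le d^2/(4n_y)\le d/4$. Hence $\mathbb P(\hat\Gamma_y<\Gamma_y/2)\le d/\Gamma_y^2$.

Let $Z_t$ be the $n_y\times d$ matrix with entries $\tau_k'(x_{ik}+t)-\mathbb E\,\tau_k'(x_{ik}+t)$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then

$$G_y=\int_{-\epsilon}^{\epsilon}\Pi Z_tZ_t^\top\Pi\,dt.$$

The entries of $Z_t$ are independent, centered and bounded by 2. Such a matrix satisfies $\mathbb E\|Z_t\|_{\rm op}^2\le C_1(n_y+d)$ for an absolute constant $C_1$ (Vershynin, 2018, Theorem 4.4.5). Also, $\mathbb E\|\sum_kr_k(0)\|_2^2\le n_yd/4$. Therefore

$$\mathbb ES_y^2\le n_yd/2+4C_1\epsilon^2d(n_y+d)=O(n_yd).$$

The claim follows by taking expectations in

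$$\frac{E_y}{n_y}\le\mathbb 1(\hat\Gamma_y<\Gamma_y/2)+\frac{4S_y^2}{n_y\Gamma_y^2}.\qquad\square$$

### A.5 Proof of Corollary 1

*Proof.* The function $\tau$ is even and 1-periodic, with $\int_0^1\tau(u)\,du=0$ and $\int_0^1\tau(u)\cos(2\pi u)\,du=\pi^{-2}$. Hence

$$\mathbb E[\,y\,\tau(x_k+t)\mid y\,]=\tfrac\lambda2\cos(2\pi t).\tag{10}$$

(a) The distribution function of a pixel is $u+y\frac{\pi\lambda}{4}\sin(2\pi u)$. Applying it to each pixel moves that pixel by less than $\lambda$, and makes both classes uniform on $[0,1]^d$.

(b) Let $\epsilon=\sqrt\lambda/5$. The kinks of $\tau$ lie in $\frac12\mathbb Z$, and its slopes are $\pm1$. So almost surely, for all $|t|\le\epsilon$,

$$y\,\tau(x_k+t)\ge y\,\tau(x_k)+y\,\tau'(x_k)\,t-2\epsilon\,\mathbb 1\big(\mathrm{dist}(x_k,\tfrac12\mathbb Z)\le\epsilon\big).$$

Summing over $k$ with $t=\delta_k$ gives a linear lower bound $\mathbf a^\top\delta+b$ on the margin. Given $y$, the slope $\tau'(x_k)$ has mean zero by symmetry about $1/2$. The indicator has mean $4\epsilon$, because the cosine terms cancel. The $d$ summands are thus independent, bounded by 1 in absolute value, and have mean $\lambda/2-8\epsilon^2=0.18\lambda$.

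By Hoeffding's inequality, $\mathbb P(\mathbf a^\top\delta+b\le0)\le e^{-\Omega(\lambda^2d)}$ for every $\delta\in\Delta_\epsilon$. These events are homogeneous halfspaces in $(\mathbf a,b)$, a class of VC dimension at most $d+1$. Since $n/d\to\infty$, their empirical frequencies converge uniformly in $\delta$, and $\mathrm{CRR}\to1$.

(c) Apply Theorem 3 with $K=2$, $\kappa=P_{\max}=1/2$ and $\alpha=1/n$.

(d) By Eq. (10), $\Gamma_y=\frac{\lambda d}{2}\cos(2\pi\epsilon)$ for $\epsilon\le1/2$. For fixed $\epsilon<1/4$, this is positive and $d/\Gamma_y^2\to0$. Both classes have at least $d$ samples with probability tending to 1, so Theorem 4 applies. For fixed $t\in(1/4,1/2]$, the UP $t\mathbf 1$ gives both classes a mean margin of $-\Omega(\lambda d)$, with variance at most $d/4$. The accuracy then tends to 0 by Chebyshev's inequality. □
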